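# Power rates for a class of conjugate gradient methods on subanalytic functions with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai and Yuan proved that a one-parameter class of conjugate gradient methods, which joins the Fletcher–Reeves method to the Dai–Yuan method, satisfies $\liminf\|g_k\|=0$. We strengthen this conclusion for subanalytic objectives, such as analytic or semialgebraic ones, that have a Lipschitz gradient and a bounded level set. When their restriction on the line search holds strictly, the function values and the least gradient norm converge at a power rate. An explicit exponent is obtained that depends on neither the function nor the dimension. Under a further explicit condition on the line search constants, the whole sequence of iterates converges to a stationary point. Convexity, restarts and angle conditions are not required. The main tool is a Łojasiewicz-type inequality with the optimal constant $1/2$.

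**Keywords:** unconstrained optimization, conjugate gradient, Wolfe line search, rate of convergence, subanalytic function.

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{0.1}$$

where $f$ is continuously differentiable with gradient $g$. Writing $f_k=f(x_k)$ and $g_k=g(x_k)$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{0.2}$$

The stepsize $\alpha_k>0$ is required to satisfy

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k, \tag{0.3}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k. \tag{0.4}$$

Dai and Yuan [1] introduced the choice

$$\beta_k=\frac{\tau_k\|g_k\|^2}{\lambda\|g_{k-1}\|^2+(1-\lambda)d_{k-1}^T(g_k-g_{k-1})}. \tag{0.5}$$

For $\tau_k\equiv1$, it gives the Fletcher–Reeves (FR) method [2] at $\lambda=1$ and the Dai–Yuan (DY) method [3] at $\lambda=0$. Factors $\tau_k\in[0,1]$ give hybrid methods such as those of [4, 5], and they allow arbitrary restarts. The main result of [1], its Theorem 3.2, concerns functions that are bounded below and have a Lipschitz gradient. It states that if $\tau_k\equiv1$, $\lambda\in(0,1]$ and $\lambda(\sigma_1+\sigma_2)\le1$, then

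$$\liminf_{k\to\infty}\|g_k\|=0. \tag{0.6}$$

The related analyses in [3, 6, 7, 8] have the same conclusion; see also the survey [9]. Wright's recent account [10] records that no convergence rate is known for the FR method. Das Gupta et al. [11] obtain worst-case estimates for strongly convex functions with exact line searches. Nonconvex complexity bounds are available when restarts are used to control the directions [12].

For analytic functions, Absil, Mahony and Andrews [13] deduced convergence of bounded iterates from the Łojasiewicz inequality $\|g(x)\|\ge c|f(x)-f_*|^\vartheta$. Their result on Wolfe line searches needs the angle between $d_k$ and $-g_k$ to stay away from $\pi/2$. The class (0.5) has no such safeguard, and the FR method can keep taking directions nearly orthogonal to the gradient [14]. The estimates of [1] supply only a bound of the form $f_k-f_{k+1}\ge c/\sum_{i\le k}\|g_i\|^{-2}$. For $\vartheta>1/2$, this bound and the Łojasiewicz inequality still allow $f_k-f_*$ to decay like $(\log k)^{-1/(2\vartheta-1)}$. Does the class nevertheless have a power rate on such functions, and do its iterates converge?

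We answer the first question, and give a sufficient condition for the second. In addition to the assumptions on $f$ above, let $f$ be subanalytic with a bounded level set. Let $\lambda\ge0$, $\tau_k\in[0,1]$ and $\lambda(\sigma_1+\sigma_2)<1$, and put

$$\kappa=\frac{2\delta\,[1-\lambda(\sigma_1+\sigma_2)]}{1+\sigma_1},\qquad f_*=\lim_{k\to\infty}f_k. \tag{0.7}$$

If $\kappa\le1/2$, we prove that

$$f_k-f_*=O(k^{-\rho}),\qquad \min_{i\le k}\|g_i\|^2=O(k^{-\rho}) \tag{0.8}$$

for every $\rho<\kappa/(1-\kappa)$. If $\kappa>1/2$, then (0.8) holds for some $\rho>1$ and $x_k$ converges to a stationary point, so that the lower limit in (0.6) becomes a limit.

Section 1 lists the assumptions and the results that we quote. Section 2 constructs a vector field that plays the role of $(x-x^*)/2$ for a quadratic with minimizer $x^*$. Section 3 uses this field to analyze a general method, Section 4 treats the class (0.5), and Section 5 contains some remarks.

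## 1. Preliminaries

We suppose that $g_k\ne0$ for all $k$, since the method otherwise stops. The line search constants satisfy $0<\delta<1$, $0\le\sigma_1<1$ and $0\le\sigma_2\le\infty$, with the convention $0\cdot\infty=0$. The value $\sigma_2=\infty$ gives the Wolfe line search. The usual requirement $\delta<\sigma_1$ guarantees that acceptable steps exist, but it is not used in our proofs.

**Assumption 1.1** *The level set $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded, and $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z\in\mathcal L$.*

**Assumption 1.2** *The graph of $f$ is a subanalytic subset of $\mathbb R^{n+1}$.*

Real analytic functions and semialgebraic functions satisfy Assumption 1.2. In particular, both assumptions hold for every real analytic function whose level set $\mathcal L$ is bounded.

We call a set or a function *definable* if it is globally subanalytic. This includes semialgebraic sets, compact subanalytic sets, and the restrictions of $f$ and $g$ to closed balls. The following facts are standard [15, 16].

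- **(D1)** Sets and functions defined from definable ones by first-order formulas are definable. A definable family of nonempty sets has a definable selection.
- **(D2)** A definable function of $\eta\in(0,\eta_0)$ is, for small $\eta$, the sum of a convergent Puiseux series.
- **(D3)** In a definable family of functions of one real variable, each domain can be cut into a uniformly bounded number of points and open intervals, so that the function is $C^1$ and monotone on each interval.

We also need two deeper results. The first is Parusiński's theorem [17] on Lipschitz stratifications in the sense of Mostowski, stated in terms of the extension of vector fields.

**Lemma 1.3** *Let $Z=Z_1\cup Z_2$ have dimension $n$, where $Z_1$ and $Z_2$ are compact subanalytic subsets of a Euclidean space. There are closed subanalytic sets $\emptyset=S^{-1}\subset S^0\subset\dots\subset S^n=Z$ and a constant $C_0$ with the following properties.*

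*(a) Each $S^j\setminus S^{j-1}$ is empty or a smooth manifold of dimension $j$. Its components are called strata, and $Z_1$ and $Z_2$ are unions of strata.*

*(b) Let $S^{j-1}\subset E\subset S^j$. Every vector field on $E$ that is tangent to the strata, bounded by $M_1$ and $M_2$-Lipschitz extends to a field on $Z$ that is tangent to the strata and $C_0(M_1+M_2)$-Lipschitz.*

The second is the finiteness principle of Fefferman and Shvartsman [18].

**Lemma 1.4** *Let $X$ be a metric space, and let $F(z)\subset\mathbb R^n$ be nonempty, compact and convex for each $z\in X$. Suppose that $F$ has an $M$-Lipschitz selection on every subset of $X$ with at most $2^n$ points. Then $F$ has a $\Gamma_nM$-Lipschitz selection on $X$, where $\Gamma_n$ depends only on $n$.*

## 2. A Lipschitz vector field near a level set

Assumptions 1.1 and 1.2 are in force throughout this section. Fix a number $f_*$ and a closed ball $B\supset\mathcal L$, and define

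$$h=f-f_*,\qquad X_\eta=\{z\in\mathcal L:\eta\le h(z)\le4\eta\},\qquad 0<\eta<1.$$

We seek a small vector field $V$ on $X_\eta$ with $g^TV\ge h$ and with Lipschitz constant close to $1/2$. Lemma 2.1 solves this problem on finite sets. Applying Lemma 1.4 directly would lose the factor $\Gamma_n$. We therefore build a global approximation from Lemma 2.2, and apply Lemma 1.4 only to a small correction.

The first lemma uses differentiation along curves, as in the classical proof of the Bochnak–Łojasiewicz inequality [19]. Put

$$b_\eta(s)=\min\Big\{\frac12,\ \max\Big\{0,\frac{\log s}{\log\eta}\Big\}\Big\}\quad(s>0),\qquad b_\eta(0)=\frac12 .$$

**Lemma 2.1** *Given $m\ge1$ and $\varepsilon\in(0,1)$, there is $c>0$ such that the following holds for all small $\eta$. For any $z_1,\dots,z_m\in X_\eta$ there are vectors $V_i$ with $\|V_i\|\le\eta^c$ and*

$$g(z_i)^TV_i\ge(1-\varepsilon)h(z_i), \tag{2.1}$$

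$$\big\|V_i-V_j-b_\eta(\|z_i-z_j\|)(z_i-z_j)\big\|\le\varepsilon\|z_i-z_j\|. \tag{2.2}$$

**Proof** Take an integer $Q\ge4/\varepsilon$. The function $\lfloor Qb_\eta(s)\rfloor/Q$ is semialgebraic in $(\eta,s)$ and differs from $b_\eta(s)$ by at most $\varepsilon/4$. Call $(V_i)$ *admissible* if (2.1) holds, and (2.2) holds with this function in place of $b_\eta$ and $\varepsilon/2$ in place of $\varepsilon$. Admissibility is a definable condition, and it implies (2.2).

Define

$$\omega(\eta)=\sup_{z_1,\dots,z_m\in X_\eta}\ \min\Big\{1,\ \inf_{(V_i)\text{ admissible}}\max_i\|V_i\|\Big\},$$

where $\inf\emptyset=\infty$, and $\omega(\eta)=0$ if $X_\eta$ is empty. This function is definable. If it tends to zero, (D2) gives $\omega(\eta)<\eta^c$ for some $c>0$ and all small $\eta$, which proves the lemma.

Otherwise, by (D1) and (D2), there are $\omega_0>0$ and definable curves $z_i(\eta)\in X_\eta$, defined for all small $\eta$, for which no admissible family has $\max_i\|V_i\|\le\omega_0$.

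Let $D=\eta\,d/d\eta$. The curves are bounded, so $Dz_i\to0$. The Puiseux series of $h(z_i)$ has leading exponent $1$, so

$$g(z_i)^TDz_i=D\,h(z_i)=h(z_i)+o(\eta). \tag{2.3}$$

If $z_i-z_j$ does not vanish identically near $\eta=0$, let $b_{ij}\ge0$ be its leading exponent. Then

$$D(z_i-z_j)=b_{ij}(z_i-z_j)+o(\|z_i-z_j\|),\qquad b_\eta(\|z_i-z_j\|)\to\min\{b_{ij},\tfrac12\}. \tag{2.4}$$

Put $i$ and $j$ in the same class if $z_i-z_j=o(\eta^{1/2})$. In each class fix an index $\pi$, and note that $g(z_\pi)\ne0$ by (2.3). For $i$ in that class set

$$v_i=\tfrac12(z_i-z_\pi)-D(z_i-z_\pi),\qquad V_i=Dz_i+v_i+\Big(\max_j\|v_j\|\Big)\frac{g(z_\pi)}{\|g(z_\pi)\|},$$

where the maximum is over the class. Then $V_i-Dz_i=o(\eta^{1/2})$ and $g(z_\pi)^T(V_i-Dz_i)\ge0$. Hence

$$g(z_i)^T(V_i-Dz_i)\ge-L\|z_i-z_\pi\|\,\|V_i-Dz_i\|=o(\eta).$$

Together with (2.3), this gives (2.1) for small $\eta$.

Within a class we have $V_i-V_j=\frac12(z_i-z_j)$. For indices in different classes we have $b_{ij}\le1/2$, and therefore $V_i-V_j=D(z_i-z_j)+o(\|z_i-z_j\|)$. By (2.4), the family $(V_i)$ is admissible for small $\eta$. Since $V_i\to0$, we have a contradiction. □

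The next lemma works at one scale at a time. Bounding the number of exceptional scales at each point is an idea from quantitative stratification [20]. Treating the graph of $h$ together with the zero hyperplane comes from the theory of bi-Lipschitz contact equivalence [21].

**Lemma 2.2** *There is a constant $C$ with the following property. For each $\varepsilon\in(0,1/2)$ there are a number $M_\varepsilon$ and smooth maps $W_r:\mathbb R^n\to\mathbb R^n$, $r=2^{-1},2^{-2},\dots$, with $\|W_r\|\le Cr$ and $\|W_r'\|\le C$, such that for each $x\in B$ all but at most $M_\varepsilon$ values of $r$ satisfy:*

*(a) $\|W_r'(x)\|\le1+C\varepsilon$;*

*(b) on $\Omega=\{z\in B:\|z-x\|\le\varepsilon r,\ |h(z)|\le r\}$ there is a map $Y$ such that $\|Y(z)\|\le Cr$, $|g(z)^TY(z)|\le C\varepsilon|h(z)|$, and $z\mapsto W_r(z)+Y(z)-z$ is $C\varepsilon$-Lipschitz.*

**Proof** The letter $C$ denotes constants independent of $\varepsilon$, $r$ and $x$. Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$, and let $\Pi$ be the orthogonal projection onto it. Write $\hat z=(z,h(z))$. Apply Lemma 1.3 to $Z_1=B$ and $Z_2=\{\hat z:z\in B\}$. For $y\in Z$, let $P_y$ be the orthogonal projection onto the tangent space of the stratum through $y$. Put $\Delta_j(y)=\min\{1,\operatorname{dist}(y,S^j)\}$, which equals $1$ if $S^j$ is empty.

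Call $y\in S^j\setminus S^{j-1}$ an *$r$-anchor* if $\Delta_{j-1}(y)\ge r/\varepsilon$. Let $e$ be a unit tangent vector at such a point. Apply Lemma 1.3(b) to the field that equals $e$ at $y$ and zero on $S^{j-1}$. We obtain a field $\zeta_{y,e}$ on $Z$ that is tangent to the strata and has Lipschitz constant at most $2C_0\varepsilon/r$. For $z\in B$, tangency shows that its last coordinate is zero at $z$ and equals $g(z)^T\Pi\zeta_{y,e}(\hat z)$ at $\hat z$. Since $\|\hat z-z\|=|h(z)|$,

$$|g(z)^T\Pi\zeta_{y,e}(\hat z)|\le 2C_0\varepsilon|h(z)|/r. \tag{2.5}$$

We claim that, for each $x\in B$, all but a bounded number $M_\varepsilon$ of the values $r$ satisfy both of the following conditions:

$$\text{some $r$-anchor lies within distance $r$ of $x$;} \tag{2.6}$$

$$\|(I-P_y)(y-x)\|\le3\varepsilon r\quad\text{for all }y\in Z\text{ with }\|y-x\|\le3r. \tag{2.7}$$

For (2.6), note that $1=\Delta_{-1}(x)\ge\dots\ge\Delta_n(x)=0$. Apart from a bounded number of values of $r$, none of these numbers lies in $(r,2r/\varepsilon)$. Take the least $j$ with $\Delta_j(x)\le r$. Then $\Delta_{j-1}(x)\ge2r/\varepsilon$, so a point of $S^j$ nearest to $x$ is an $r$-anchor.

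For (2.7), consider the definable family of sets

$$R_x=\{\|y-x\|:\ y\in Z,\ \|(I-P_y)(y-x)\|>\varepsilon\|y-x\|\}.$$

For $s\in R_x$, choose a corresponding point $y=x+su(s)$ with $\|u(s)\|=1$, definably in $(x,s)$. By (D3), $R_x$ consists of a number of points and intervals that is bounded uniformly in $x$, such that on each interval $y$ stays in one stratum and the coordinates of $u$ are $C^1$ and monotone. On such an interval $(s_1,s_2)$, the vector $y'=u+su'$ is tangent to the stratum. Thus $\varepsilon<\|(I-P_y)u\|\le s\|u'\|$, and

$$\varepsilon\log(s_2/s_1)\le\int_{s_1}^{s_2}\|u'\|\,ds\le2(n+1).$$

If (2.7) fails, then $R_x$ meets $(3\varepsilon r,3r]$. This can happen for only a bounded number of dyadic $r$, which proves the claim.

Now take a smooth partition of unity $\{\chi_a\}$ on $\mathbb R^n$ whose supports have diameter at most $2r$ and bounded overlap, with $\|\chi_a'\|\le C/r$ and $\|\chi_a''\|\le C/r^2$. Whenever there is an $r$-anchor within distance $r$ of $\operatorname{supp}\chi_a$, choose one and call it $y_a$. Summing over these indices, define

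$$W_r(z)=\sum_a\chi_a(z)\,\Pi(I-P_{y_a})(z-y_a).$$

On $\operatorname{supp}\chi_a$ we have $\|z-y_a\|\le3r$. Hence $\|W_r\|\le3r$, $\|W_r'\|\le C$ and $\|W_r''\|\le C/r$.

Let $r$ satisfy (2.6) and (2.7) at $x$. By (2.6), every $a$ with $x\in\operatorname{supp}\chi_a$ occurs in the sum. By (2.7), the terms of $W_r'(x)$ that contain $\chi_a'$ have total norm at most $C\varepsilon$. Consequently

$$\|W_r'(z)-(I-A)\|\le C\varepsilon\quad\text{for }\|z-x\|\le\varepsilon r,\qquad A=\sum_a\chi_a(x)\,\Pi P_{y_a}\big|_{\mathbb R^n}. \tag{2.8}$$

The matrix $A$ is symmetric with eigenvalues in $[0,1]$, so (a) holds.

For $z\in\Omega$, define

$$A(z)=\sum_a\chi_a(x)\sum_e\Pi\zeta_{y_a,e}(\hat z)\,(\Pi e)^T,\qquad Y(z)=A(z)(z-x),$$

where $e$ runs through an orthonormal basis of the tangent space at $y_a$. In the nonzero terms we have $\|\hat z-y_a\|\le5r$. Also, $h$ is Lipschitz on $B$. It follows that

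$$\|A(z)-A\|\le C\varepsilon,\qquad \|A(z)-A(z')\|\le C\varepsilon\|z-z'\|/r\qquad(z,z'\in\Omega).$$

Hence $\|Y(z)\|\le Cr$ and $\|Y(z)-Y(z')-A(z-z')\|\le C\varepsilon\|z-z'\|$. These bounds, with (2.5) and (2.8), give (b). □

**Theorem 2.3** *Let Assumptions 1.1 and 1.2 hold, and let $\Lambda>1/2$. There is $c>0$ such that, for $\eta=4^{-N}$ and every large integer $N$, some map $V:X_\eta\to\mathbb R^n$ satisfies*

$$g(z)^TV(z)\ge h(z),\qquad \|V(z)\|\le\eta^c,\qquad \|V(z)-V(z')\|\le\Lambda\|z-z'\| \tag{2.9}$$

*for all $z,z'\in X_\eta$.*

**Proof** Fix a small $\varepsilon>0$. The constants $C$ below are independent of $\varepsilon$ and $N$, and $N$ is taken large in terms of $\varepsilon$. Put

$$W=\frac1{2N}\sum_{\varepsilon N\le\nu\le N}W_{2^{-\nu}}.$$

By Lemma 2.2, we have $\|W\|\le C\eta^{\varepsilon/2}$ and

$$\|W'(x)\|\le\frac{N(1+C\varepsilon)+CM_\varepsilon}{2N}\le\frac12+C\varepsilon\qquad(x\in B). \tag{2.10}$$

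Let $m=2^n$ and $z_1,\dots,z_m\in X_\eta$. Call an index $\nu$ in the sum *regular* if $r=2^{-\nu}$ satisfies Lemma 2.2(b) at every $z_i$, and no distance $\|z_i-z_j\|$ lies in $(\varepsilon r,r/\varepsilon)$. The number of other indices is bounded independently of $N$ and of the points.

For regular $\nu$, the relation $\|z_i-z_j\|\le\varepsilon r$ is an equivalence. Also $h(z_i)\le4\eta\le r$ when $N\ge2$. Applying Lemma 2.2(b) at one point of each class gives vectors $Y_i^\nu$ with

$$\|Y_i^\nu\|\le Cr,\qquad |g(z_i)^TY_i^\nu|\le C\varepsilon h(z_i).$$

The vectors $E_i^\nu=W_r(z_i)+Y_i^\nu$ satisfy

$$\big\|E_i^\nu-E_j^\nu-\mathbf 1_{\{\|z_i-z_j\|\le r\}}(z_i-z_j)\big\|\le C\varepsilon\|z_i-z_j\|. \tag{2.11}$$

Within a class, this is Lemma 2.2(b). Between classes, it follows from $\|E_i^\nu\|\le Cr$ and $r\le\varepsilon\|z_i-z_j\|$. For an index $\nu$ that is not regular, put $Y_i^\nu=0$. Then (2.11) holds with $C$ in place of $C\varepsilon$.

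For every $s\ge0$, counting indices gives

$$\Big|\frac1{2N}\sum_{\varepsilon N\le\nu\le N}\mathbf 1_{\{s\le2^{-\nu}\}}-b_\eta(s)\Big|\le\varepsilon+\frac1N .$$

Set $Y_i=(2N)^{-1}\sum_\nu Y_i^\nu$. Summing (2.11) shows that the vectors $W(z_i)+Y_i$ satisfy (2.2) with $C\varepsilon$ in place of $\varepsilon$.

Take $V_i$ from Lemma 2.1 and put $U_i=V_i-W(z_i)-Y_i$. The terms containing $b_\eta$ cancel, and we obtain

$$\|U_i-U_j\|\le C\varepsilon\|z_i-z_j\|.$$

Moreover $U_i\in F(z_i)$, where

$$F(z)=\{U\in\mathbb R^n:\ \|U\|\le\eta^{c'},\ \ g(z)^T(W(z)+U)\ge(1-C\varepsilon)h(z)\}.$$

Here $c'>0$ is any fixed number smaller than both $\varepsilon/2$ and the exponent in Lemma 2.1.

The points $z_i$ were arbitrary, so the compact convex sets $F(z)$ satisfy the hypothesis of Lemma 1.4. Thus $F$ has a $\Gamma_nC\varepsilon$-Lipschitz selection $U$ on $X_\eta$. Put $V=(W+U)/(1-C\varepsilon)$. Then $g^TV\ge h$, and by (2.10) the Lipschitz constant of $V$ is at most

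$$\frac{1/2+C\varepsilon+\Gamma_nC\varepsilon}{1-C\varepsilon}.$$

This is below $\Lambda$ if $\varepsilon$ was chosen small enough. Finally, $\|V\|\le\eta^{c'/2}$ for large $N$. □

The number $1/2$ cannot be lowered. For $h(z)=z^2$ on $\mathbb R$, the first inequality in (2.9) forces $V(z)-V(-z)\ge z$ when $z>0$.

## 3. Convergence rate of the general method

Following [1], we express $\beta_k$ through positive numbers $\phi_k$. In this section we consider any method (0.2) with

$$\beta_k=\xi_k\,\phi_k/\phi_{k-1},\qquad \phi_k>0,\qquad 0\le\xi_k\le1. \tag{3.1}$$

Put $p_0=0$ and $\xi_1=1$, and define

$$p_k=\frac{d_k}{\phi_k},\qquad t_k=\|p_k\|^2,\qquad r_k=-g_k^Tp_k,\qquad w_k=\frac{\|g_k\|^2}{\phi_k},\qquad s_k=\|x_{k+1}-x_k\|.$$

Then (0.2) becomes

$$p_k=\xi_kp_{k-1}-g_k/\phi_k. \tag{3.2}$$

The next lemma collects known relations. They are the identity behind Lemma 2.1 of [1] and the usual estimates for Wolfe steps.

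**Lemma 3.1** *Let Assumption 1.1 hold. For the method (0.2), (3.1) with descent directions and the line search (0.3)–(0.4), we have*

$$t_k=\xi_k^2t_{k-1}+\frac{2r_k-w_k}{\phi_k},\qquad t_k\le\sum_{i=1}^k\frac{r_i^2}{\|g_i\|^2}, \tag{3.3}$$

$$f_k-f_{k+1}\ge\frac{\delta r_ks_k}{\|p_k\|}\ge\frac{\delta(1-\sigma_1)r_k^2}{Lt_k}. \tag{3.4}$$

**Proof** Squaring $\xi_kp_{k-1}=p_k+g_k/\phi_k$ gives the identity in (3.3). Its last term equals $w_k(2r_k-w_k)/\|g_k\|^2$, which is at most $r_k^2/\|g_k\|^2$. This gives the inequality.

The first inequality in (3.4) is (0.3). The second follows from

$$(1-\sigma_1)r_k\le(g_{k+1}-g_k)^Tp_k\le Ls_k\|p_k\|. \qquad\square$$

**Theorem 3.2** *Let Assumptions 1.1 and 1.2 hold, and let the method (0.2), (3.1) use descent directions and the line search (0.3)–(0.4). Suppose that $\{r_k\}$ is bounded and that, for some positive constants $\underline r$ and $a$ and all large $k$,*

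$$r_k\ge\underline r,\qquad 2r_k-w_k\le a. \tag{3.5}$$

*Put $\kappa=2\delta\underline r/a$ and $f_*=\lim f_k$.*

*(i) If $\kappa\le1/2$, then (0.8) holds for every $\rho<\kappa/(1-\kappa)$.*

*(ii) If $\kappa>1/2$, then (0.8) holds for some $\rho>1$. Moreover $\sum_k\|x_{k+1}-x_k\|<\infty$, the iterates converge to a stationary point $x^*$, and $\|x_k-x^*\|+\|g_k\|=O(k^{-\rho'})$ for some $\rho'>0$.*

**Proof** The numbers $h_k=f_k-f_*$ decrease strictly to zero. Fix $q>\max\{1,1/\kappa\}$, and let $c$ be given by Theorem 2.3 for $\Lambda=\kappa q/2>1/2$. Fix also $\theta>\max\{q/2,1-c\}$. The main step is to prove that

$$\|p_k\|=O(h_k^{-\theta}). \tag{3.6}$$

Fix an index $J$. All constants below are independent of $J$. For $0\le k\le J$ put $\omega_k=\xi_{k+1}\cdots\xi_J$, with $\omega_J=1$. Put also $\tilde p_k=\omega_kp_k$ and, for $k\ge1$, $\mu_k=\omega_k/\phi_k$. By (3.2),

$$\mu_kg_k=\tilde p_{k-1}-\tilde p_k. \tag{3.7}$$

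Define the nonincreasing function

$$\Theta(u)=T_0+\sum_{k\le J,\ h_k\ge u}\mu_k\quad(u>0),\qquad T_0=\sum_{k\ge1}\frac{\max\{0,\,2r_k-w_k-a\}}{a\phi_k}.$$

The sum defining $T_0$ has finitely many nonzero terms. Since $\omega_k\xi_k^2\le\omega_{k-1}$, (3.3) gives $\omega_kt_k\le\omega_{k-1}t_{k-1}+(2r_k-w_k)\mu_k$. Hence

$$\|\tilde p_k\|^2\le\omega_kt_k\le a\,\Theta(h_k)\qquad(1\le k\le J). \tag{3.8}$$

The function $\Theta$ is constant on $(h_{k+1},h_k]$. So for every $k\le J$ at which (3.5) holds, (3.4) and (3.8) yield

$$\|\tilde p_k\|s_k\le\frac{\omega_kt_k(h_k-h_{k+1})}{\delta\underline r}\le\frac2\kappa\int_{h_{k+1}}^{h_k}\Theta(v)\,dv. \tag{3.9}$$

Let $\eta=4^{-N}$ with $N>N_0$. Here $N_0$ is so large that Theorem 2.3 applies and (3.5) holds whenever $h_k<4\eta$. Let $V$ be the field from that theorem, and let $u\in[\eta,4\eta]$. If there are indices $k\le J$ with $u\le h_k<4\eta$, they form an interval $i,\dots,j$, and the corresponding iterates lie in $X_\eta$. By (2.9), (3.7) and summation by parts,

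$$\sum_{k=i}^j\mu_kh_k\le\sum_{k=i}^j\mu_kg_k^TV(x_k)=\tilde p_{i-1}^TV(x_i)-\tilde p_j^TV(x_j)+\sum_{k=i}^{j-1}\tilde p_k^T\big(V(x_{k+1})-V(x_k)\big).$$

We bound the right side by (2.9), (3.8) and (3.9). Since $2\Lambda/\kappa=q$, this gives

$$\sum_{k\le J,\ u\le h_k<4\eta}\mu_kh_k\le2\eta^c\sqrt{a\Theta(\eta)}+q\int_u^{4\eta}\Theta(v)\,dv. \tag{3.10}$$

The inequality is trivially true if the sum is empty.

By the definition of $\Theta$, the left side of (3.10) equals $u\Theta(u)-4\eta\Theta(4\eta)+\int_u^{4\eta}\Theta(v)\,dv$. Therefore $u\Theta(u)\le H(u)$ on $[\eta,4\eta]$, where

$$H(u)=4\eta\Theta(4\eta)+2\eta^c\sqrt{a\Theta(\eta)}+(q-1)\int_u^{4\eta}\Theta(v)\,dv.$$

It follows that $-H'(u)\le(q-1)H(u)/u$ almost everywhere, so $H(\eta)\le4^{q-1}H(4\eta)$. Thus

$$\Theta(\eta)\le4^q\,\Theta(4\eta)+C\eta^{c-1}\sqrt{\Theta(\eta)}.$$

Solving this quadratic inequality for $y_N=\sqrt{\Theta(4^{-N})}$ gives

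$$y_N\le2^qy_{N-1}+C\,4^{(1-c)N}\qquad(N>N_0).$$

The starting value $y_{N_0}$ is bounded independently of $J$, because $\mu_k\le1/\phi_k$. By the choice of $\theta$, we get $y_N\le C4^{\theta N}$. Monotonicity then gives $\Theta(u)\le Cu^{-2\theta}$ for $0<u\le h_1$. Taking $k=J$ in (3.8) proves (3.6).

By (3.4) and (3.6), there is $c_1>0$ such that $h_k-h_{k+1}\ge c_1h_k^{2\theta}$ for large $k$. Since $\theta>1/2$,

$$h_{k+1}^{1-2\theta}-h_k^{1-2\theta}\ge(2\theta-1)h_k^{-2\theta}(h_k-h_{k+1})\ge(2\theta-1)c_1.$$

Hence $h_k=O(k^{-\rho})$ with $\rho=1/(2\theta-1)$.

Let $G_k=\min_{i\le k}\|g_i\|$. By (3.3), we have $t_i\le Ck/G_k^2$ for $i\le k$. Summing (3.4) over $\lceil k/2\rceil\le i\le k$ gives $G_k^2=O(h_{\lceil k/2\rceil})$. So (0.8) holds with the same $\rho$.

If $\kappa\le1/2$, then $q/2>1$, and we may take $q$ and $2\theta$ arbitrarily close to $1/\kappa$. This proves (i).

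If $\kappa>1/2$, we may take $q<2$ and $\theta<1$, so that $\rho>1$. For large $k$, (3.4) and (3.6) give

$$s_k\le Ch_k^{-\theta}(h_k-h_{k+1})\le\frac C{1-\theta}\big(h_k^{1-\theta}-h_{k+1}^{1-\theta}\big).$$

As in the argument of Łojasiewicz (see [13]), summation shows that the path has finite length and that $\|x_k-x^*\|=O(h_k^{1-\theta})$ for some $x^*\in\mathcal L$. Since $G_k\to0$ and no $g_k$ vanishes, we have $g(x^*)=0$. Finally, $\|g_k\|\le L\|x_k-x^*\|$, which completes the proof of (ii). □

## 4. Convergence rate of the class of conjugate gradient methods

We now verify (3.1) and (3.5) for the class (0.5). We use the choice made in [1],

$$\phi_k=\lambda\|g_k\|^2-(1-\lambda)g_k^Td_k. \tag{4.1}$$

**Theorem 4.1** *Let Assumptions 1.1 and 1.2 hold. Let the method (0.2), (0.5), with $\lambda\ge0$ and arbitrary $\tau_k\in[0,1]$, use the line search (0.3)–(0.4), where*

$$\lambda(\sigma_1+\sigma_2)<1.$$

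*Then the method is well defined and every $d_k$ is a descent direction. Conclusions (i) and (ii) of Theorem 3.2 hold with $\kappa$ given by (0.7). In particular, the iterates converge to a stationary point if*

$$4\delta\,[1-\lambda(\sigma_1+\sigma_2)]>1+\sigma_1. \tag{4.2}$$

**Proof** Put

$$R=\frac1{1-\lambda\sigma_1},\qquad \underline r=1-\lambda\sigma_2R=[1-\lambda(\sigma_1+\sigma_2)]R>0.$$

We show by induction that $\phi_k>0$ and $\underline r\le r_k\le R$. For $k=1$ we have $\phi_1=\|g_1\|^2$ and $r_1=1$.

Assume the claim for $k-1$, and let $m_k=-g_k^Tp_{k-1}$. By (0.4),

$$-\sigma_2R\le m_k\le\sigma_1R. \tag{4.3}$$

These bounds imply $(1-\lambda)m_k<1$. Indeed, if $m_k\le0$, then $(1-\lambda)m_k\le-\lambda m_k\le1-\underline r$. If $m_k>0$, the inequality is trivial for $\lambda\ge1$, and for $\lambda<1$ it follows from $(1-\lambda)\sigma_1R<1$.

Write $\psi_k=1-(1-\lambda)m_k>0$. The denominator in (0.5) equals $\phi_{k-1}\psi_k$, so $\beta_k$ is well defined. From (0.2) and (4.1),

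$$\phi_k=\|g_k\|^2-(1-\lambda)\beta_kg_k^Td_{k-1}=\frac{\tau_k+(1-\tau_k)\psi_k}{\psi_k}\,\|g_k\|^2>0.$$

Thus (3.1) holds with

$$\xi_k=\frac{\tau_k}{\tau_k+(1-\tau_k)\psi_k}\in[0,1].$$

Relation (3.2) gives $r_k=w_k+\xi_km_k$, and (4.1) gives $\lambda w_k+(1-\lambda)r_k=1$. Hence

$$r_k=1+\lambda\xi_km_k,\qquad 2r_k-w_k=1+(1+\lambda)\xi_km_k. \tag{4.4}$$

By (4.3), we have $\underline r\le r_k\le R$, which completes the induction. We also obtain $2r_k-w_k\le(1+\sigma_1)R$. Theorem 3.2 therefore applies with $a=(1+\sigma_1)R$, and $2\delta\underline r/a$ is the number in (0.7). □

For the DY method with the Wolfe line search, $\kappa=2\delta/(1+\sigma_1)$. Condition (4.2) then holds, for example, with $\delta=0.4$ and $\sigma_1=0.5$. For the FR method, (4.2) is incompatible with $\delta<\sigma_1$. However, a line search that stops while the slope is still negative gives convergence of the iterates for all $\lambda\in[0,1]$.

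**Theorem 4.2** *Let Assumptions 1.1 and 1.2 hold. Let the method (0.2), (0.5), with $\lambda\in[0,1]$ and $\tau_k\equiv1$, use steps that satisfy (0.3) and*

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le\sigma_0g_k^Td_k,\qquad 0\le\sigma_0\le\sigma_1<1. \tag{4.5}$$

*Then conclusions (i) and (ii) of Theorem 3.2 hold with*

$$\kappa=\frac{2\delta(1-\lambda\sigma_1)}{(1+\sigma_1)(1-\lambda\sigma_0)}. \tag{4.6}$$

*In particular, for $\delta=\sigma_0=0.45$ and $\sigma_1=0.5$, acceptable steps always exist, and for every $\lambda\in[0,1]$ the iterates converge to a stationary point.*

**Proof** The preceding proof applies with $\sigma_2=0$ and $\xi_k=1$. By (4.4) and (4.5), we have $r_k\ge1+\lambda\sigma_0r_{k-1}$, so $\liminf r_k\ge1/(1-\lambda\sigma_0)$. We may therefore use Theorem 3.2 with $a=(1+\sigma_1)R$ and any positive $\underline r<1/(1-\lambda\sigma_0)$. Taking $\underline r$ sufficiently close to this bound proves the first assertion.

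For the stated constants, (4.6) gives $\kappa\ge6/11>1/2$. Since $f$ is bounded below, the continuous ratio $g(x_k+\alpha d_k)^Td_k/g_k^Td_k$, which starts at $1$, reaches $\sigma_0$ at a first value $\alpha>0$. This step satisfies (4.5), and integrating the slope gives (0.3). □

## 5. Some remarks

Compared with Theorem 3.2 of [1], Theorem 4.1 has three additional hypotheses: subanalyticity, a bounded level set, and strict inequality in $\lambda(\sigma_1+\sigma_2)\le1$. In return, it replaces (0.6) by (0.8), and under (4.2) by convergence of the iterates. It also covers $\lambda>1$ and all $\tau_k\in[0,1]$. Bounded iterates would suffice in place of a bounded level set, since $\mathcal L$ can be replaced throughout by its intersection with a closed ball.

The exponent $\kappa/(1-\kappa)$ and the condition $\kappa>1/2$ involve neither the dimension nor the Łojasiewicz exponent of $f$. The implied constants in (0.8) do depend on $f$ and on the run. The exponents $\rho>1$ and $\rho'$ in conclusion (ii) depend on $f$ and $f_*$.

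Conclusion (ii) fails if subanalyticity is replaced by infinite differentiability. To see this, identify $\mathbb R^2$ with $\mathbb C$ and put

$$p_0=0,\qquad p_k=2^ke^{ik\pi/3},\qquad g_k=-\frac{p_k-p_{k-1}}{\|p_k-p_{k-1}\|^2}\quad(k\ge1).$$

Then $g_{k+1}^Tp_k=0$ and $g_k^Tp_k=-1$. Hence $d_k=\|g_k\|^2p_k$ obeys (0.2) and (0.5) with $\tau_k\equiv1$, for every $\lambda$.

For a large $k_0$, let $\ell_k$ be the line $\operatorname{Im}(xe^{-ik\pi/3})=-1-1/(k+k_0)$, and let $x_k$ be the intersection of $\ell_{k-1}$ and $\ell_k$. Each $x_{k+1}-x_k$ is a positive multiple of $p_k$ of length at most $2$, and the points $x_k$ accumulate at the six vertices of a hexagon. For a small $c>0$, the discs of radius $c(k+k_0)^{-2}$ about the points $x_k$ are disjoint.

On the $k$th disc, multiply $2^{2-k}+g_k^T(x-x_k)$ by a rescaled smooth cutoff that equals $1$ near $x_k$. The sum of these functions is $C^\infty$, because their coefficients decay geometrically. Add a smooth coercive function that vanishes on all the discs. The resulting function satisfies Assumption 1.1, and the steps satisfy (0.3)–(0.4) for all the constants allowed in Section 1. Yet the iterates do not converge.

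We have shown that the constant $1/2$ in Theorem 2.3 is optimal. We have not proved that the exponent $\kappa/(1-\kappa)$ or the condition (4.2) is optimal. The boundary case $\lambda(\sigma_1+\sigma_2)=1$ and the negative factors $\tau_k$ allowed in Theorem 3.3 of [1] are also outside our analysis.

## References

1. Y. H. Dai, Y. Yuan, A class of globally convergent conjugate gradient methods, *Sci. China Ser. A* 46 (2003), 251–261.
2. R. Fletcher, C. M. Reeves, Function minimization by conjugate gradients, *Comput. J.* 7 (1964), 149–154.
3. Y. H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.* 10 (1999), 177–182.
4. D. Touati-Ahmed, C. Storey, Efficient hybrid conjugate gradient techniques, *J. Optim. Theory Appl.* 64 (1990), 379–397.
5. Y. H. Dai, Y. Yuan, An efficient hybrid conjugate gradient method for unconstrained optimization, *Ann. Oper. Res.* 103 (2001), 33–47.
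6. M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search, *IMA J. Numer. Anal.* 5 (1985), 121–124.
7. J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.* 2 (1992), 21–42.
8. Y. H. Dai, Y. Yuan, A three-parameter family of nonlinear conjugate gradient methods, *Math. Comp.* 70 (2001), 1155–1167.
9. W. W. Hager, H. Zhang, A survey of nonlinear conjugate gradient methods, *Pac. J. Optim.* 2 (2006), 35–58.
10. S. J. Wright, Optimization in theory and practice, arXiv:2510.15734.
11. S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.
12. R. Chan-Renous-Legoubin, C. W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, *EURO J. Comput. Optim.* 10 (2022), 100044.
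13. P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005), 531–547.
14. M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Programming* 12 (1977), 241–254.
15. L. van den Dries, A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, *Bull. Amer. Math. Soc.* 15 (1986), 189–193.
16. L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996), 497–540.
17. A. Parusiński, Lipschitz stratification of subanalytic sets, *Ann. Sci. École Norm. Sup.* 27 (1994), 661–696.
18. C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, *Geom. Funct. Anal.* 28 (2018), 1641–1705.
19. J. Bochnak, S. Łojasiewicz, A converse of the Kuiper–Kuo theorem, *Lecture Notes in Math.* 192, Springer, 1971, 254–261.
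20. J. Cheeger, A. Naber, Lower bounds on Ricci curvature and quantitative behavior of singular sets, *Invent. Math.* 191 (2013), 321–339.
21. L. Birbrair, J. C. F. Costa, A. Fernandes, M. A. S. Ruas, K-bi-Lipschitz equivalence of real function-germs, *Proc. Amer. Math. Soc.* 135 (2007), 1089–1095.
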